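\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\tr}{{\rm tr}\,}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\x}{{\bf x}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ps}{P_{\rm s}}

\begin{document}

\title{Unsupervised classification of quantum data without representation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give an elementary proof of the theorem of Sent\'is \emph{et al.} on optimally clustering $N$ quantum systems, each prepared in one of two unknown pure states of dimension $d$. We recover the optimal measurement, its exact success probability for all $N$ and $d$, and the limit of large $N$. The proof orders the hypotheses by the size of their smaller cluster and orthogonalizes their supports. Everything then follows from one operator identity, which we obtain by counting subsets. No irreducible representations, characters or Young diagrams are needed. A single two-sided bound gives the asymptotic law, uniformly in $d$.
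\end{abstract}

\maketitle

\section{Introduction}

When data arrive as quantum systems, even the question of which items are equal has no certain answer. Sent\'is, Monr\`as, Mu\~noz-Tapia, Calsamiglia and Bagan~\cite{Sentis2019} made this question into a basic problem of unsupervised quantum learning. Each of $N$ systems is in one of two unknown pure states, and one measurement must reveal how the systems split into two groups. They found the best such measurement and computed its success probability. At fixed dimension this probability falls only as $1/N^2$, although there are $2^{N-1}$ candidate answers.

Their derivation rests on representation theory. It decomposes the hypotheses into blocks by Schur-Weyl duality, and finds which blocks occur, and with what rank, from the Clebsch-Gordan rules for Young diagrams. It then restricts to covariant measurements, solves the Holevo-Yuen-Kennedy-Lax conditions~\cite{Holevo1973,Yuen1975}, and inserts the hook-length and Weyl dimension formulas. The limit of large $N$ is obtained by Gaussian approximation in three separate regimes of the dimension.

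Later work keeps the Schur-Weyl decomposition. It is the framework of the review~\cite{Fanizza2022}, and of the treatment of permuted unitarily invariant states in Ref.~\cite{Zhou2025}. The closest work to ours, after Ref.~\cite{Sentis2019}, is that of Llorens, Sent\'is and Mu\~noz-Tapia~\cite{Llorens2023}, in which the cluster sizes are given in advance. They use the Johnson association scheme when the two states are known. For unknown states they exhibit a dual feasible operator, and they take the block structure and the dimensions from representation theory.

In this paper we show that the decomposition can be dispensed with. Consider the span of all inputs whose smaller cluster has at most $n$ members. These spaces grow with $n$, and an upper bound on the success probability can be read off from this nesting. Two short counting arguments then give an explicit formula for the projectors onto the successive layers. That formula both evaluates the bound and shows that it is attained. The only result we import is the standard expression for the average of $n$ copies of a random pure state, which is also the starting point of Ref.~\cite{Sentis2019}.

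The theorem and the measurement are due to Ref.~\cite{Sentis2019}, and our contribution is the proof. Its ingredients have classical origins. The upper bound is the easy direction of the duality of Refs.~\cite{Holevo1973,Yuen1975}. Expanding a function of $|S\cap T|$ in binomial coefficients is a standard device in the theory of the Johnson scheme~\cite{Delsarte1973,Wilson1984}. The orbit count that we use is familiar from the construction of the two-row characters of the symmetric group~\cite{James2001}. We prove what we need of each.

Section~\ref{sec:task} states the problem and the theorem, and Section~\ref{sec:methods} proves optimality and the exact formula. Section~\ref{sec:discussion} compares the argument with the original one. The asymptotic law is proved in Appendix~\ref{app:asym}. Appendix~\ref{app:costs}, which the theorem does not need, treats other cost functions.

\section{Clustering unknown quantum states}\label{sec:task}

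Let $N\ge1$ and $d\ge2$. Two states $\ket{\phi_0},\ket{\phi_1}\in\mathbb{C}^d$ are drawn independently from the uniform distribution, and each of $N$ systems is independently prepared in one or the other with probability $1/2$. For $S\subseteq\{1,\dots,N\}$, let $\ket{\Phi_S}$ be the product state with $\ket{\phi_1}$ at the positions in $S$ and $\ket{\phi_0}$ at those in the complement $\bar S$.

A \emph{clustering} is an unordered pair $\x=\{S,\bar S\}$. We write $\C_n$ for the set of clusterings whose smaller part has $n$ elements. Unless stated otherwise, the indices $k,m,n$ run from $0$ to $h=\lfloor N/2\rfloor$. The optimal success probability is
\begin{equation}
\Ps=2^{1-N}\max_{\{M_\x\}}\sum_\x\tr(\rho_\x M_\x)\,,
\end{equation}
where $\rho_\x=\int d\phi_0\,d\phi_1\ket{\Phi_S}\bra{\Phi_S}$ and the maximum is over all positive operator valued measures (POVMs).

For any number $n$ of copies, $\int d\phi\,(\ket\phi\bra\phi)^{\otimes n}$ is the projector onto the symmetric subspace divided by its dimension $D_n=\binom{n+d-1}{n}$; see Proposition~6 of Ref.~\cite{Harrow2013}.\footnote{This fact does not require representation theory either. For a standard complex Gaussian vector $g$, Wick's formula says that the mean of $(\ket g\bra g)^{\otimes n}$ is the sum of all $n!$ permutation operators. The direction of $g$ is uniform and independent of its length, so it only remains to normalize the trace.} Hence
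\begin{equation}\label{rho}
\rho_\x=\frac{J_\x}{r_n}\,,\qquad r_n=D_nD_{N-n}\,,\qquad \x\in\C_n\,.
\end{equation}
Here $J_\x=J_S=J_{\bar S}$ is the average of the permutation operators $U_\sigma$ over all $\sigma$ with $\sigma S=S$. It is the projector, of rank $r_n$, onto the space $V_S$ of vectors fixed by those permutations. Equation~\eqref{rho} also shows that $V_S$ is spanned by the vectors $\ket{\Phi_S}$ as $\phi_0$ and $\phi_1$ vary.

Let $Q_n$ be the projector onto $\sum_{|S|\le n}V_S$, and set
\begin{equation}
\Pi_n=Q_n-Q_{n-1}\,,\qquad Q_{-1}=0\,.
\end{equation}
The $\Pi_n$ are mutually orthogonal projectors, and we call their ranges \emph{layers}. Since $U_\sigma V_S=V_{\sigma S}$, they commute with every $U_\sigma$, and therefore with every $J_\x$. We also need the positive integers
\begin{equation}\label{nu}
\nu_n=\binom Nn-\binom N{n-1}=\binom Nn\frac{N-2n+1}{N-n+1}\,.
\end{equation}

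We can now state the theorem of Ref.~\cite{Sentis2019}, in three parts.

(i) \emph{An optimal POVM is}
\begin{equation}\label{povm}
E_\x=\frac{\nu_n}{|\C_n|}\,\Pi_nJ_\x\,,\qquad \x\in\C_n\,.
\end{equation}
These operators sum to $Q_h$. The remainder $\openone-Q_h$ annihilates all inputs and may be added to any outcome. In words, one measures the layer, takes the result $n$ as the size of the smaller cluster, and then measures again to choose a clustering in $\C_n$.

(ii) \emph{For all $N$ and $d$,}\footnote{This is the formula derived in the Methods section of Ref.~\cite{Sentis2019}. Equation~(5) of the arXiv text has the same summand written in terms of $i=N-n$, and should be read with the range $\lceil N/2\rceil\le i\le N$.}
\begin{equation}\label{ps}
\Ps=2^{1-N}\sum_{n=0}^{h}\binom Nn\frac{(d-1)(N-2n+1)^2}{(d+n-1)(N-n+1)^2}\,.
\end{equation}

(iii) \emph{As $N\to\infty$, with $d$ depending on $N$ in any way,}
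\begin{equation}\label{asym}
\Ps\sim\frac{8(d-1)}{(2d+N)N}\,.
\end{equation}

The proof turns on the averages
\begin{equation}
A_n=\frac1{|\C_n|}\sum_{\x\in\C_n}J_\x\,,\qquad A_{-1}=0\,.
\end{equation}
We will show that their successive differences are, up to scale, the layer projectors:
\begin{equation}\label{key}
\Pi_n=\nu_n\,(A_n-A_{n-1})\,.
\end{equation}
Multiplying this identity by $\Pi_n$ shows that Eq.~\eqref{povm} defines a measurement. Taking its trace gives the terms of Eq.~\eqref{ps}.

\section{Methods}\label{sec:methods}

We first show that $A_n$ is a linear combination of layer projectors. We then fix the coefficients, which proves Eq.~\eqref{key}, and finally deduce (i) and (ii).

\subsection{Averages act as scalars on each layer}\label{sec:scalar}

Let $F$ be any linear combination of permutation operators, and let $Z=\sum_\tau U_\tau FU_\tau^\dagger/N!$, where $\tau$ runs over all permutations. We claim that \emph{$Z\Pi_k$ is a multiple of $\Pi_k$.}

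We have $Z=\sum_\sigma p(\sigma)U_\sigma$ with $p(\tau\sigma\tau^{-1})=p(\sigma)$. For $|S|=k$, therefore,
\begin{equation}
Z\ket{\Phi_S}=\sum_{|T|=k}g(S,T)\ket{\Phi_T}\,,
\end{equation}
where $g(S,T)=\sum_{\sigma:\,\sigma S=T}p(\sigma)$. This coefficient satisfies $g(\tau S,\tau T)=g(S,T)$, so it depends only on $j=|S\cap T|$.

Any function of $j\in\{0,\dots,k\}$ can be written as $\sum_{i=0}^kc_i\binom ji$, because the matrix $\binom ji$ is triangular with unit diagonal. Since $\binom ji$ counts the subsets $R\subseteq S\cap T$ of size $i$, we obtain
\begin{equation}
Z\ket{\Phi_S}=\sum_{R\subseteq S}c_{|R|}\sum_{\substack{T\supseteq R\\|T|=k}}\ket{\Phi_T}\,.
\end{equation}
The inner sum is fixed by every permutation that preserves $R$. It thus lies in $V_R$, and $\Pi_k$ annihilates it if $|R|<k$. Only $R=S$ survives:
\begin{equation}
Z\,\Pi_k\ket{\Phi_S}=\Pi_kZ\ket{\Phi_S}=c_k\,\Pi_k\ket{\Phi_S}\,.
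\end{equation}
The number $c_k$ does not depend on $S$, $\phi_0$ or $\phi_1$, and the vectors $\Pi_k\ket{\Phi_S}$ span the $k$th layer. This proves the claim.

The choice $F=J_S$ with $|S|=n$ gives $Z=A_n$. As $A_n=A_nQ_n$, we conclude that
\begin{equation}\label{span}
A_n\in{\rm span}\{\Pi_0,\dots,\Pi_n\}\,.
\end{equation}

\subsection{Fixing the coefficients}\label{sec:coeff}

The coefficients can be found by testing on bit strings. Let $\ket T$ denote $\ket{\Phi_T}$ for the orthonormal pair $\ket{\phi_0}=\ket0$, $\ket{\phi_1}=\ket1$, and define
\begin{equation}
t_m(X)=\sum_{|T|=m}\bra TX\ket T\,.
\end{equation}
Fix $S$ of size $n$, and sort the sets $T$ of size $m$ into classes by the value of $|S\cap T|$. The operator $J_S$ replaces $\ket T$ by the average of the vectors in its class, so each class contributes exactly $1$ to $t_m(J_S)$. Because $m+n\le N$, the values that occur are $0,1,\dots,\min(m,n)$. Hence $t_m(A_n)=\min(m,n)+1$, and the differences $\Delta_n=A_n-A_{n-1}$ satisfy
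\begin{equation}\label{tri}
t_m(\Delta_n)=\begin{cases}1&\text{if }n\le m\,,\\0&\text{if }n>m\,.\end{cases}
\end{equation}

This matrix is invertible, so the $\Delta_n$ are linearly independent. By Eq.~\eqref{span}, the $k+1$ operators $\Delta_0,\dots,\Delta_k$ lie in the span of $\Pi_0,\dots,\Pi_k$, and so they form a basis of it. In particular,
\begin{equation}
Q_k=\sum_{n=0}^k\alpha_n\Delta_n
\end{equation}
for some numbers $\alpha_n$. Now apply $t_m$ with $m\le k$. For $|T|=m$ we have $\ket T\in V_T$, hence $Q_k\ket T=\ket T$, and we get
\begin{equation}
\binom Nm=\alpha_0+\dots+\alpha_m\,.
\end{equation}
Thus $\alpha_n=\nu_n$, whatever the value of $k$. It follows that $Q_k-Q_{k-1}=\nu_k\Delta_k$, which is Eq.~\eqref{key}.

\subsection{Success probability}\label{sec:success}

Set $r_{-1}=0$. From $D_{n-1}/D_n=n/(d+n-1)$ we find
\begin{align}
1-\frac{r_{n-1}}{r_n}&=1-\frac{n(N-n+d)}{(d+n-1)(N-n+1)}\nonumber\\
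&=\frac{(d-1)(N-2n+1)}{(d+n-1)(N-n+1)}\,.\label{ratio}
\end{align}
This is positive, so $r_0<r_1<\dots<r_h$. For $\x\in\C_n$, then,
\begin{equation}
\rho_\x\le\frac{Q_n}{r_n}\le\sum_{k=0}^h\frac{\Pi_k}{r_k}\equiv\Gamma\,,
\end{equation}
and every POVM obeys
\begin{equation}\label{upper}
\sum_\x\tr(\rho_\x M_\x)\le\sum_\x\tr(\Gamma M_\x)=\tr\Gamma\,.
\end{equation}

The operators $E_\x$ of Eq.~\eqref{povm} are positive, because $\Pi_n$ and $J_\x$ are commuting projectors. Since $\Pi_nA_{n-1}=0$, Eq.~\eqref{key} gives
\begin{equation}
\sum_{\x\in\C_n}E_\x=\nu_n\Pi_nA_n=\Pi_n\,,
\end{equation}
so they sum to $Q_h$, as stated. Moreover, $\rho_\x E_\x=E_\x/r_n$, and therefore
\begin{equation}
\sum_\x\tr(\rho_\x E_\x)=\sum_n\frac{\tr\Pi_n}{r_n}=\tr\Gamma\,.
\end{equation}
The bound~\eqref{upper} is attained, which proves (i).

Finally, $\tr A_n=r_n$, so Eq.~\eqref{key} gives $\tr\Pi_n=\nu_n(r_n-r_{n-1})$. Hence
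\begin{equation}
\Ps=2^{1-N}\sum_{n=0}^h\nu_n\Big(1-\frac{r_{n-1}}{r_n}\Big)\,.
\end{equation}
By Eqs.~\eqref{nu} and~\eqref{ratio}, this is (ii).

\section{Discussion}\label{sec:discussion}

We have solved the binary clustering problem using the nesting of the supports and two triangular systems of linear equations. We close with three remarks, none of which is used in the proof.

\emph{The measurement is the original one.} In the language of Ref.~\cite{Sentis2019}, the $n$th layer is the Schur-Weyl block $\lambda=(N-n,n)$, and $\Pi_nJ_\x$ is the operator $\openone_{(\lambda)}\otimes\Omega^{n,\sigma}_{\{\lambda\}}$. Thus Eq.~\eqref{povm} is Eq.~(4) of that paper. By Eq.~\eqref{key}, each $E_\x$ is an explicit linear combination of permutation operators, so it can be written down without the Schur transform.

\emph{The dimension formulas come out of the proof.} The two factors $\nu_n$ and $r_n-r_{n-1}$ in $\tr\Pi_n$ are the dimensions of the irreducible representations of the symmetric and unitary groups labeled by $(N-n,n)$. Equation~\eqref{key} is itself the operator form of a classical fact: the character labeled by $(N-n,n)$ counts the fixed subsets of size $n$ minus those of size $n-1$~\cite{James2001}. The clustering problem needs only this operator form, and irreducibility never has to be established.

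\emph{Other priors are handled in the same way.} Suppose that each clustering in $\C_n$ has probability $\eta_n$. For every $k$, choose $n(k)\ge k$ to maximize $\eta_n/r_n$, and call the maximum $\beta_k$. Then $\sum_k\beta_k\Pi_k\ge\eta_n\rho_\x$ for all $n$ and all $\x\in\C_n$. Equation~\eqref{key} gives $A_n=\sum_{k\le n}\Pi_k/\nu_k$, so the operators $\nu_k\Pi_kJ_\x/|\C_{n(k)}|$ with $\x\in\C_{n(k)}$ sum to $\Pi_k$. Guessing $\x$ on these outcomes attains the bound, as in Section~\ref{sec:success}, and the optimum is $\sum_k\beta_k\nu_k(r_k-r_{k-1})$. A prior concentrated on one value of $n$ gives the setting of the universal protocol of Ref.~\cite{Llorens2023}.

Our argument relies on there being two clusters, so that the cluster sizes form a chain and the relative position of two subsets of given sizes is described by one number. We have not revisited the separate results of Ref.~\cite{Sentis2019} on classical data and on known states.

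\appendix

\section{Uniform asymptotics of $\Ps$}\label{app:asym}

Let $K=N+3$. We prove that, for all $N\ge1$ and $d\ge2$,
\begin{equation}\label{B}
\Ps=\frac{8(d-1)\,B}{(N+1)(N+2)(N+2d-2)}\,,
\end{equation}
where
\begin{equation}\label{bounds}
K-\sqrt{3K}\le B\le K+1\,.
\end{equation}
This gives (iii), with a relative error $O(N^{-1/2})$ that is uniform in $d$.

In Eq.~\eqref{ps}, put $j=n+1$ and use
\begin{equation}
\binom Nn=\binom Kj\frac{j(K-j)(K-j-1)}{K(N+1)(N+2)}\,.
\end{equation}
The result is Eq.~\eqref{B} with $B=\sum_{j=1}^{h+1}w_jy_j$, where
\begin{align}
w_j&=2^{1-K}\binom Kj\frac{(K-2j)^2}{K}\,,\\
y_j&=\frac{j(N+2d-2)}{j+d-2}\cdot\frac{K-j}{K-j-1}\,.
\end{align}
For $1\le j\le N/2+1$, the first factor of $y_j$ is at least $2j$ and the second is at least $1$. Both are nondecreasing in $j$, and their product at $j=N/2+1$ is $N+4$. Hence
\begin{equation}\label{y}
2j\le y_j\le K+1\,.
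\end{equation}
If we set $y_0=0$, this also holds for $j=0$, and the sum defining $B$ can be taken over all integers $0\le j<K/2$.

Let $Y$ be a sum of $K$ independent fair signs, so that $\mathbb{E}\,Y^2=K$ and $\mathbb{E}\,Y^4=3K^2-2K$. By the symmetry $j\leftrightarrow K-j$,
\begin{align}
\sum_{j<K/2}w_j&=\frac{\mathbb{E}\,Y^2}K=1\,,\\
\sum_{j<K/2}w_j(K-2j)^2&=\frac{\mathbb{E}\,Y^4}K\le3K\,.
\end{align}
The $w_j$ are thus a probability distribution, and the Cauchy-Schwarz inequality gives $\sum_jw_j(K-2j)\le\sqrt{3K}$. Averaging Eq.~\eqref{y} with these weights yields Eq.~\eqref{bounds}.

\section{General cost functions}\label{app:costs}

Reference~\cite{Sentis2019} also gives an implicit formula for the minimum average cost, valid for cost functions that are invariant under permutations. It follows from Section~\ref{sec:scalar} as well.

Let $f(\x,\x')=f(\tau\x,\tau\x')$ be the real cost of guessing $\x$ when the true clustering is $\x'$. The average cost of a POVM is $\sum_\x\tr(L_\x M_\x)$, where
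\begin{equation}
L_\x=2^{1-N}\sum_{\x'}f(\x,\x')\rho_{\x'}\,.
\end{equation}
Each $L_\x$ is a Hermitian linear combination of permutation operators, supported on the layers, and $L_{\tau\x}=U_\tau L_\x U_\tau^\dagger$. Let $\vartheta_k$ be the smallest eigenvalue that any $L_\x$ has on the $k$th layer, and let it be attained at $\x_k$. Then $L_\x\ge\sum_k\vartheta_k\Pi_k$ for all $\x$, so the average cost is at least
\begin{equation}\label{cost}
\sum_k\vartheta_k\,\tr\Pi_k=\sum_k\vartheta_k\,\nu_k(r_k-r_{k-1})\,.
\end{equation}

Let $F_k$ project onto the $\vartheta_k$-eigenspace of $L_{\x_k}$ within the $k$th layer. It equals $\Pi_k$ times a polynomial in $L_{\x_k}$. Applying Section~\ref{sec:scalar} to that polynomial gives $\sum_\tau U_\tau F_kU_\tau^\dagger=\gamma_k\Pi_k$, and $\gamma_k>0$ because $F_k\ne0$. The operators $U_\tau F_kU_\tau^\dagger/\gamma_k$, indexed by $(k,\tau)$, therefore sum to $Q_h$. Guessing $\tau\x_k$ on the outcome $(k,\tau)$ attains the value~\eqref{cost}, which is thus the minimum average cost.

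\begin{thebibliography}{10}

\bibitem{Sentis2019}
G.~Sent\'is, A.~Monr\`as, R.~Mu\~noz-Tapia, J.~Calsamiglia, and E.~Bagan, ``Unsupervised classification of quantum data,'' Phys. Rev. X \textbf{9}, 041029 (2019), arXiv:1903.01391.

\bibitem{Holevo1973}
A.~S. Holevo, ``Statistical decision theory for quantum systems,'' J. Multivariate Anal. \textbf{3}, 337 (1973).

\bibitem{Yuen1975}
H.~P. Yuen, R.~S. Kennedy, and M.~Lax, ``Optimum testing of multiple hypotheses in quantum detection theory,'' IEEE Trans. Inf. Theory \textbf{21}, 125 (1975).

\bibitem{Fanizza2022}
M.~Fanizza, M.~Skotiniotis, J.~Calsamiglia, R.~Mu\~noz-Tapia, and G.~Sent\'is, ``Universal algorithms for quantum data learning,'' arXiv:2210.11850.

\bibitem{Zhou2025}
J.~Zhou, S.~Chessa, E.~Chitambar, and F.~Leditzky, ``On the distinguishability of geometrically uniform quantum states,'' arXiv:2501.12376.

\bibitem{Llorens2023}
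S.~Llorens, G.~Sent\'is, and R.~Mu\~noz-Tapia, ``Quantum multi-anomaly detection,'' arXiv:2312.13020.

\bibitem{Delsarte1973}
P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' Philips Res. Rep. Suppl. \textbf{10} (1973).

\bibitem{Wilson1984}
R.~M. Wilson, ``The exact bound in the Erd\H{o}s-Ko-Rado theorem,'' Combinatorica \textbf{4}, 247 (1984).

\bibitem{James2001}
G.~James and M.~Liebeck, \emph{Representations and Characters of Groups}, 2nd ed. (Cambridge University Press, 2001), Chap.~29.

\bibitem{Harrow2013}
A.~W. Harrow, ``The church of the symmetric subspace,'' arXiv:1308.6595.

\end{thebibliography}

\end{document}
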